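\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\U}{\mathcal U}
\newcommand{\hU}{\hat{\mathcal U}}
\newcommand{\lu}{\underline u}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Robust Network Enhancement: Sharp Guarantees\\ Beyond the Box Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of upgrading a network at minimum cost so that every feasible structure meets a utility target under uncertainty. Rezaei and Wei showed that replacing the uncertainty set by its bounding box is no worse than inflating the target by an explicit factor, which equals $1+\frac{m-1}{m}\delta$ when each of the $m$ utilities has relative perturbation $\delta$. We show that the dimension $m$ in their bound can be replaced by the number $k$ of constraints that couple the utilities, while the separation subproblem remains the deterministic network problem. The factor becomes $1+\frac{k-1}{k}\delta$ for $k\ge2$. For $k=1$, which covers budgeted uncertainty, it becomes $(1+\sqrt{1+\delta})/2$. Both factors are optimal for every $k$ and $\delta$: testing feasibility within any smaller factor takes exponentially many calls to a solver for the deterministic problem. For spanning trees, our model is exact under an integer budget, and a refinement attains the factor $1+\eps$ for every fixed $k$ and $\delta$. When $k$ is unrestricted, every constant factor below $1+\delta$ is NP-hard even for spanning trees.
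\end{abstract}

\section{Introduction}

The operator of a transport, power or communication network often has to choose upgrades before the performance of the individual components is known. Rezaei and Wei~\cite{RW} model this decision as follows. A network has a set $E$ of $m$ components and a family $\Omega$ of feasible structures, such as paths, cuts or spanning trees. Component $e$ has an uncertain utility $u_e$, which an upgrade raises by $\hat u_e\ge0$. The utilities lie in a set $\U$, the upgrade costs lie in a polytope $\mathcal C$, and the admissible plans form a set $\mathcal X\subseteq\{0,1\}^m$. Writing $y_T$ for the indicator vector of $T\in\Omega$, the \emph{robust lower-bound problem} with target $r>0$ is
\begin{subequations}\label{eq:rlb}
\begin{align}
z_\U(r):=\min_{x\in\mathcal X}&~\max_{c\in\mathcal C}\ip{c,x}\\
\text{s.t.}&~W(x):=\min_{T\in\Omega}\min_{u\in\U}\ip{u+\hat u\cdot x,y_T}\ge r.\label{eq:W}
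\end{align}
\end{subequations}

Checking~\eqref{eq:W} is a bilinear problem, and it is the bottleneck of exact cut generation. Rezaei and Wei avoid it by passing to the smallest box $\hU=[\lu,\bar u]$ containing $\U$. Let $\alpha_e:=\lu_e/(\bar u_e-\lu_e)$, and let $\alpha_{(1)}\le\dots\le\alpha_{(m)}$ be these numbers in sorted order. Their main guarantee~\cite[Theorem~2]{RW} is
\begin{equation}\label{eq:old}
z_\U(r)\le z_{\hU}(r)\le z_\U\big((1+\lambda_\U)r\big),
\qquad
\lambda_\U:=\max_{2\le j\le m}\frac{j-1}{\sum_{i\in[j]}\alpha_{(i)}}.
\end{equation}
If all utilities have the same relative perturbation $\delta=1/\alpha_{(1)}$, then $\lambda_\U=\frac{m-1}{m}\delta$. On a large network the guarantee therefore charges almost the whole perturbation, however simple $\U$ is.

Common uncertainty sets are cut out of their bounding box by only a few constraints. A budgeted set needs one. We keep these $k$ \emph{coupling constraints} by pricing them in the master problem, and we determine exactly how much this gains in the worst case. Our contributions are as follows.

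\begin{itemize}
\item We give an approximation that is robustly feasible, is never more costly than the box approximation, and has the same deterministic separation subproblem. For every $\Omega$ it satisfies~\eqref{eq:old} with $\lambda_\U$ replaced by
\begin{equation}\label{eq:lambda}
\lambda_1:=\frac{1}{\alpha_{(1)}+\alpha_{(2)}+2\sqrt{\alpha_{(1)}(1+\alpha_{(2)})}},
\qquad
\lambda_k:=\max_{2\le j\le\min\{k,m\}}\frac{j-1}{\sum_{i\in[j]}\alpha_{(i)}}\quad(k\ge2)
\end{equation}
(Theorem~\ref{thm:main}). These numbers satisfy $\lambda_1<\lambda_2\le\dots\le\lambda_m=\lambda_\U$. If all relative perturbations are at most $\delta$, then $1+\lambda_k\le\beta_k(\delta)$, where
\begin{equation}\label{eq:beta}
\beta_1(\delta):=\frac{1+\sqrt{1+\delta}}{2},\qquad
\beta_k(\delta):=1+\frac{k-1}{k}\,\delta\quad(k\ge2).
\end{equation}
For budgeted uncertainty, the error $\delta$ thus drops below both $\delta/4$ and $\sqrt\delta/2$.

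\item We prove that $\beta_k(\delta)$ is optimal for every $k\ge1$ and $\delta>0$. Testing feasibility within a smaller factor requires exponentially many calls to the deterministic problem (Theorem~\ref{thm:oracle}). For maximum-flow enhancement, it is NP-hard under the Small-Set Expansion Hypothesis (Theorem~\ref{thm:cut}).

\item For spanning trees, and for matroid bases in general, we obtain an additive error independent of the network size, a $(1+\eps)$ refinement, and exactness under integer budgets (Theorem~\ref{thm:matroid}). Exactness covers all lower-bound instances tested in~\cite{RW}. Without a bound on $k$, every constant factor below $1+\delta$ is NP-hard for spanning trees (Proposition~\ref{prop:np}).
\end{itemize}

\subsection{Literature Review}

Two lines of work bear on these results. The first supplies the relaxation, and the second supplies tools for rounding it and for proving lower bounds.

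\subsubsection{Robust Enhancement and Lagrangian Relaxation}

To our knowledge,~\eqref{eq:old} is the best previous guarantee for~\eqref{eq:rlb}. As reported in~\cite{RW}, Chauhan et al.~\cite{CUBP} treat a maximum-flow version through a single-level bounding model. In~\eqref{eq:W} the structure and the scenario are optimized in the same direction, as in optimistic optimization~\cite{NTM}. The exact reduction of Bertsimas and Sim~\cite{BS} for min--max problems therefore does not apply, and dualizing $\U$ leaves a gap.

Relaxing a budget is a standard device in interdiction, and we do not claim it as new. Burch et al.~\cite{Burch} and Chestnut and Zenklusen~\cite{CZ} write a relaxed optimum as a mixture of two integral solutions and derive pseudoapproximations. Bertsimas, Nasrabadi and Orlin~\cite{BNO} bound relaxation gaps in flow interdiction in terms of the number of deleted arcs. Cong and Tian~\cite{CT} dualize one deletion budget over an arbitrary family and show that optimal structures are $2$-approximate minimizers of the resulting truncated weights. These works delete components outright. Our question is the exact gap when the perturbations are bounded and $k$ arbitrary constraints couple them.

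\subsubsection{Rounding and Lower Bounds}

Section~\ref{sec:tree} adapts two techniques for budgeted spanning trees, due to Ravi and Goemans~\cite{RG} and Grandoni et al.~\cite{GRSZ}: rounding on a low-dimensional face, and guessing the heaviest elements. Our oracle bound hides a random structure in a symmetric instance, in the spirit of Vondr\'ak~\cite{Von}. The hardness results start from theorems of Raghavendra, Steurer and Tulsiani~\cite{RST} and Raz~\cite{Raz}.

\medskip
Section~\ref{sec:model} introduces the approximation, and Section~\ref{sec:guarantee} proves its guarantee. Section~\ref{sec:opt} gives the matching lower bounds. Section~\ref{sec:tree} treats spanning trees, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
We write $\ip{a,b}$ for the inner product and $a\cdot b$ for the componentwise product, and we set $a(S):=\sum_{e\in S}a_e$ and $[j]:=\{1,\dots,j\}$. Inequalities and maxima of vectors are componentwise. The cost set is a nonempty polytope $\mathcal C=\{c\ge0\mid Gc\le g\}$. As in~\eqref{eq:old}, we assume $m\ge2$ and $0<\lu<\bar u$, and we put $d:=\bar u-\lu$. The family $\Omega$ and its members are nonempty. An infeasible problem has value $+\infty$, and input data are rational in all complexity statements.

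\section{Lagrangian Approximation for Robust Enhancement}\label{sec:model}

We first make the parameter $k$ precise.

\begin{definition}[Coupling Constraints]
A nonempty set $\U$ with bounding box $\hU$ has $k\ge1$ \emph{coupling constraints} if
\[
\U=\{u\in\hU\mid a(u)\le b\},\qquad a(u)=\sum_{e\in E}a_e(u_e),
\]
where $b\in\R^k$ and each $a_e:[\lu_e,\bar u_e]\to\R^k$ is continuous with convex components.
\end{definition}

Every polytope has this form with $a(u)=Au$, where $A$ collects the rows that involve two or more utilities. No sign condition is placed on $A$. Budgeted sets, Euclidean balls and axis-parallel ellipsoids have $k=1$.

\begin{definition}[Lagrangian Approximation]
For $x\in\mathcal X$, let
\begin{equation}\label{eq:L}
L(x):=\sup_{\pi\in\R^k_+}\ \min_{T\in\Omega,\,u\in\hU}\big\{\ip{u+\hat u\cdot x,y_T}+\ip{\pi,a(u)-b}\big\}.
\end{equation}
The \emph{Lagrangian approximation} of~\eqref{eq:rlb} replaces~\eqref{eq:W} by $L(x)\ge r$. Its optimal value is $z_L(r)$.
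\end{definition}

The choice $\pi=0$ and weak duality give
\begin{equation}\label{eq:weak}
\min_{T\in\Omega}\ip{\lu+\hat u\cdot x,y_T}\le L(x)\le W(x).
\end{equation}
The left-hand side is the quantity used by the box approximation. The next proposition shows that the stronger bound $L$ needs only $2m+k$ more continuous variables in the master problem.

\begin{proposition}\label{prop:form}
If $a(u)=Au$, the Lagrangian approximation is equivalent to
\begin{subequations}\label{eq:mip}
\begin{align}
\min_{x\in\mathcal X,\ \eta,\pi,v\ge0,\ s}&~\ip{g,\eta}\\
\text{s.t.}\quad&~G^\intercal\eta\ge x,\\
&~s\le(A^\intercal\pi)\cdot u,\quad s+v\le(1+A^\intercal\pi)\cdot u,&&\forall u\in\{\lu,\bar u\},\label{eq:mip2}\\
&~\ip{v+\hat u\cdot x,y_T}+\ip{1,s}-\ip{b,\pi}\ge r,&&\forall T\in\Omega.\label{eq:mip3}
\end{align}
\end{subequations}
Constraints~\eqref{eq:mip3} are separated by one deterministic problem over $\Omega$ with nonnegative weights. For fixed $x$, the value $L(x)$ can be computed in polynomial time given an oracle for that problem.
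\end{proposition}

\begin{proof}
The variables $\eta$ dualize the maximum over $\mathcal C$. For fixed $\pi$, define $s^*$ and $v^*$ by
\[
s^*_e=\min_{u_e\in\{\lu_e,\bar u_e\}}(A^\intercal\pi)_eu_e,\qquad
s^*_e+v^*_e=\min_{u_e\in\{\lu_e,\bar u_e\}}\big(1+(A^\intercal\pi)_e\big)u_e.
\]
Then $v^*\ge\lu>0$. For each $T$, the minimum over $u$ in~\eqref{eq:L} equals the left-hand side of~\eqref{eq:mip3} at $(s^*,v^*)$. Since $\ip{v,y_T}+\ip{1,s}=\ip{s+v,y_T}+\ip{s,1-y_T}$, no pair satisfying~\eqref{eq:mip2} gives a larger value. The supremum in~\eqref{eq:L} is attained, because it is the supremum of a minimum of finitely many affine functions and is bounded above. This proves the equivalence.

Separating~\eqref{eq:mip3} amounts to minimizing $\ip{v+\hat u\cdot x,y_T}$ over $\Omega$. Finally, $L(x)$ is the largest $r$ for which~\eqref{eq:mip2}--\eqref{eq:mip3} have a solution with $\pi,v\ge0$. This is a linear program, so the last claim follows from the equivalence of separation and optimization~\cite{GLS}.
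\end{proof}

\section{Performance Guarantee}\label{sec:guarantee}

Fix a plan $x$. We bound $W(x)/L(x)$ in three steps. The first writes $L(x)$ as a mixture of $k+1$ structures and identifies a family of feasible scenarios.

\begin{lemma}\label{lem:mix}
There are structures $T_0,\dots,T_k\in\Omega$, a probability vector $(\theta_0,\dots,\theta_k)$, points $p,q\in\hU$ and a matrix $B\in\R^{k\times m}$ such that, with $y:=\sum_i\theta_iy_{T_i}$,
\begin{enumerate}
\item[(i)] $L(x)=\ip{p+\hat u\cdot x,y}$;
\item[(ii)] $u(\xi):=\xi\cdot p+(1-\xi)\cdot q$ belongs to $\U$ for every $\xi\in[0,1]^m$ with $B\xi\le By$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K\subseteq\R^{k+1}$ be the convex hull of the points $(a(u),\ip{u+\hat u\cdot x,y_T})$ with $u\in\hU$ and $T\in\Omega$. It is compact, so the minimax theorem gives $L(x)=\min\{v\mid(z,v)\in K,\ z\le b\}$. Write a minimizer as a finite convex combination of such points. Reoptimizing its weights is a linear program with $k$ inequalities and one equation, and a basic optimal solution has at most $k+1$ positive weights. Hence there are $T_i$, $u^i\in\hU$ and $\theta_i$, for $i=0,\dots,k$, with
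\[
\sum_i\theta_ia(u^i)\le b,\qquad L(x)=\sum_i\theta_i\ip{u^i+\hat u\cdot x,y_{T_i}}.
\]
Let $p_e$ be the $\theta$-weighted mean of $u^i_e$ over the indices with $e\in T_i$, and let $q_e$ be the mean over the other indices. A mean with total weight zero is set to $\lu_e$. Then (i) holds.

Let $B$ have columns $a_e(p_e)-a_e(q_e)$. For $\xi$ as in (ii), two applications of convexity give
\[
a(u(\xi))\le a(q)+B\xi\le a(q)+By=\sum_e\big(y_ea_e(p_e)+(1-y_e)a_e(q_e)\big)\le\sum_i\theta_ia(u^i)\le b.\qedhere
\]
\end{proof}

The scenario $u(y)$ gives structure $T_i$ at least a share $\theta_i$ of its favorable values $p$. The average share is then at least $\sum_i\theta_i^2\ge1/(k+1)$, which would only replace $m$ by $k+1$ in~\eqref{eq:old}. The second step obtains the sharp constant by choosing a separate scenario for each structure. The structures may overlap arbitrarily.

\begin{lemma}\label{lem:share}
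Let $k\ge2$ and $B\in\R^{k\times m}$, and let $y=\sum_{i=0}^k\theta_iy_{T_i}$ for a probability vector $\theta$. For each $i$, let $\mu^i$ be a probability vector supported on $T_i$, and define
\[
t_i:=\max\{\ip{\mu^i,\xi}\mid\xi\in[0,1]^m,\ B\xi=By\}.
\]
Then $\sum_i\theta_it_i\ge1/k$.
\end{lemma}

\begin{proof}
The choice $\xi=y$ gives $t_i\ge\theta_i$. If some $\theta_i$ vanishes, then $\sum_i\theta_i^2\ge1/k$ and we are done. Assume that $\theta>0$. By linear programming duality, there are $\pi^i\in\R^k$ with
\[
t_i\ge\ip{\mu^i,\xi}-\ip{\pi^i,B(\xi-y)},\qquad\forall\xi\in[0,1]^m.
\]
The $k+1$ vectors $\theta_i\pi^i$ are linearly dependent, so $\sum_i\gamma_i\theta_i\pi^i=0$ for some $\gamma\ne0$. Suppose that $\sigma\in\R^m$ is such that all the points $\xi^i:=y+\gamma_i\sigma$ lie in $[0,1]^m$. The multiplier terms then cancel, leaving
\begin{equation}\label{eq:cancel}
\sum_i\theta_it_i\ge\sum_i\theta_i\ip{\mu^i,\xi^i}.
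\end{equation}
We choose $\sigma$ according to the signs of $\gamma$.

First suppose that all nonzero entries of $\gamma$ have the same sign. After scaling and relabeling, $1=\gamma_0\ge\gamma_i\ge0$ for all $i$. Take $\sigma=1-y$. Then $\xi^0=1$ and $y\le\xi^i\le1$, so the right-hand side of~\eqref{eq:cancel} is at least
\begin{equation}\label{eq:cap}
\theta_0+\sum_{i\ge1}\theta_i^2\ge\theta_0+\frac{(1-\theta_0)^2}{k}\ge\frac1k+\theta_0\Big(1-\frac2k\Big)\ge\frac1k.
\end{equation}

Now suppose that $\gamma$ has entries of both signs. After scaling and relabeling, its largest entry is $\gamma_0=1-s$ and its smallest is $\gamma_1=-s$, for some $s\in(0,1)$. Put
\[
\tau_0:=\min\Big\{1,\frac{\theta_0}{s}\Big\},\qquad
\tau_1:=\min\Big\{1,\frac{\theta_1}{1-s}\Big\},\qquad
\tilde y:=\sum_{i\ge2}\theta_iy_{T_i},
\]
and let $\underline\xi^j:=\max\{\tau_jy_{T_j},\tilde y\}\le1$ for $j=0,1$. Then
\[
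s\underline\xi^0+(1-s)\underline\xi^1\le\theta_0y_{T_0}+\theta_1y_{T_1}+\tilde y=y\le1.
\]
Raising each pair of coordinates continuously toward $(1,1)$, we find $\xi^0,\xi^1$ with $\underline\xi^j\le\xi^j\le1$ and $s\xi^0+(1-s)\xi^1=y$. Take $\sigma=\xi^0-\xi^1$. Then $\xi^j=y+\gamma_j\sigma$ for $j=0,1$, as required. Every other $\xi^i$ is a convex combination of $\xi^0$ and $\xi^1$, and hence $\tilde y\le\xi^i\le1$. Thus~\eqref{eq:cancel} yields
\[
\sum_i\theta_it_i\ge\theta_0\tau_0+\theta_1\tau_1+\sum_{i\ge2}\theta_i^2.
\]
Note that $\tau_j\ge\theta_j$. If $\tau_0=1$ or $\tau_1=1$, the estimate~\eqref{eq:cap} therefore applies, up to exchanging the indices $0$ and $1$. Otherwise, the Cauchy--Schwarz inequality gives
\[
\frac{\theta_0^2}{s}+\frac{\theta_1^2}{1-s}+\sum_{i\ge2}\theta_i^2\ge\frac{1}{s+(1-s)+(k-1)}=\frac1k.\qedhere
\]
\end{proof}

The third step converts a share into a relative error. For $s\in[1/m,1]$ and $t\in[0,1]$, define
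\[
\phi(s):=\min\{\ip{\alpha,\mu}\mid\ip{1,\mu}=1,\ 0\le\mu\le s\},\qquad
\Lambda(t):=\max_{\max\{t,1/m\}\le s\le1}\frac{1-s}{\phi(s)}.
\]
Part (ii) below uses an observation from~\cite[Lemma~1]{RW}: any single utility can be brought to its lower bound within $\U$.

\begin{lemma}\label{lem:Lambda}
\begin{enumerate}
\item[(i)] The function $\Lambda$ is concave and nonincreasing, $\Lambda(1/k)=\lambda_k$ for $k\ge2$, and
\begin{equation}\label{eq:two}
\Lambda(t)\le\frac{1-t}{\alpha_{(1)}t+\alpha_{(2)}(1-t)}.
\end{equation}
\item[(ii)] Let $T\in\Omega$, $t\in[0,1]$ and $v\ge\ip{\lu+\hat u\cdot x,y_T}$. If $W(x)\le v+(1-t)d(T)$, then $W(x)\le(1+\Lambda(t))v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S_j:=\sum_{i\in[j]}\alpha_{(i)}$ and $\psi(s):=(1-s)/\phi(s)$. The function $\phi$ is continuous, positive and nonincreasing. On the interval $[1/(j+1),1/j]$, where $j\in[m-1]$, we have
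\[
\phi(s)=sS_j+(1-js)\alpha_{(j+1)},\qquad
\psi'(s)=-\frac{n_j}{\phi(s)^2},\qquad n_j:=S_j-(j-1)\alpha_{(j+1)}.
\]
Here $n_1>0$ and $n_{j+1}-n_j=j(\alpha_{(j+1)}-\alpha_{(j+2)})\le0$. Hence there is a point $s^*\in[1/m,1/2]$ such that $\psi$ is nondecreasing on $[1/m,s^*]$, while $\psi'$ is nonpositive and nonincreasing on $[s^*,1]$. The function $\Lambda$ is constant on $[0,s^*]$ and equals $\psi$ on $[s^*,1]$. It is therefore concave and nonincreasing.

Since $\psi$ is monotone on each interval $[1/(j+1),1/j]$ and $\psi(1/j)=(j-1)/S_j$, we obtain $\Lambda(1/k)=\lambda_k$. Finally, $\phi(s)\ge\alpha_{(1)}s+\alpha_{(2)}(1-s)$ and the right-hand side of~\eqref{eq:two} is nonincreasing in $t$. This proves (i).

For (ii), let $\mu:=d\cdot y_T/d(T)$, and let $\mu_e$ be its largest entry. Some $u\in\U$ has $u_e=\lu_e$, and this scenario shows that $W(x)\le v+(1-\mu_e)d(T)$. With $s:=\max\{t,\mu_e\}\ge1/m$, we thus have $W(x)\le v+(1-s)d(T)$. Moreover, $v\ge\lu(T)=d(T)\ip{\alpha,\mu}\ge d(T)\phi(s)$. Consequently, $W(x)\le(1+\psi(s))v\le(1+\Lambda(t))v$.
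\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that $\U$ has $k$ coupling constraints, and let $\lambda_k$ be given by~\eqref{eq:lambda}. Then
\[
L(x)\le W(x)\le(1+\lambda_k)L(x)\qquad\text{for every }x\in\mathcal X.
\]
Every solution of the Lagrangian approximation is feasible for~\eqref{eq:rlb}, and
\[
z_\U(r)\le z_L(r)\le\min\big\{z_{\hU}(r),\ z_\U\big((1+\lambda_k)r\big)\big\}.
\]
If $\bar u\le(1+\delta)\lu$, then $1+\lambda_k\le\beta_k(\delta)$.
\end{theorem}

\begin{proof}
Fix $x$, abbreviate $W=W(x)>0$ and $L=L(x)$, and apply Lemma~\ref{lem:mix}. Put $v_i:=\ip{p+\hat u\cdot x,y_{T_i}}$ and $\mu^i:=d\cdot y_{T_i}/d(T_i)$, so that $L=\sum_i\theta_iv_i$. For $\xi\in[0,1]^m$ with $B\xi\le By$, evaluating $T_i$ in the scenario $u(\xi)$ gives
\[
W\le v_i+\sum_{e\in T_i}(1-\xi_e)(q_e-p_e)\le v_i+\big(1-\ip{\mu^i,\xi}\big)d(T_i).
\]
By Lemma~\ref{lem:Lambda}(ii),
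\begin{equation}\label{eq:vi}
v_i\ge\frac{W}{1+\Lambda(\ip{\mu^i,\xi})}.
\end{equation}

Let $k\ge2$. For each $i$, choose $\xi$ attaining the value $t_i$ of Lemma~\ref{lem:share}. Jensen's inequality, Lemma~\ref{lem:Lambda}(i) and Lemma~\ref{lem:share} give
\[
\frac LW\ge\sum_i\frac{\theta_i}{1+\Lambda(t_i)}
\ge\frac1{1+\sum_i\theta_i\Lambda(t_i)}
\ge\frac1{1+\Lambda(\sum_i\theta_it_i)}
\ge\frac1{1+\lambda_k}.
\]

Let $k=1$. The number $By$ is a convex combination of $By_{T_0}$ and $By_{T_1}$, so we may assume that $By_{T_0}\le By$. Taking $\xi=y_{T_0}$ in~\eqref{eq:vi} gives $v_0\ge W$, and taking $\xi=y$ gives $v_1\ge W/(1+\Lambda(\theta_1))$. By~\eqref{eq:two} and the Cauchy--Schwarz inequality,
\[
1-\frac LW\le\frac{\theta_1\Lambda(\theta_1)}{1+\Lambda(\theta_1)}
\le\frac{\theta_0\theta_1}{\alpha_{(1)}\theta_1+(1+\alpha_{(2)})\theta_0}
\le\frac1{\big(\sqrt{\alpha_{(1)}}+\sqrt{1+\alpha_{(2)}}\big)^2}
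=\frac{\lambda_1}{1+\lambda_1}.
\]
This again yields $W\le(1+\lambda_1)L$.

By~\eqref{eq:weak}, every box-feasible plan has $L(x)\ge r$, and every plan with $L(x)\ge r$ is feasible for~\eqref{eq:rlb}. We have just shown that $W(x)\ge(1+\lambda_k)r$ implies $L(x)\ge r$. All these problems have the same objective, so the inequalities between their values follow. Finally, $\lambda_k$ is nonincreasing in each $\alpha_{(i)}$, and substituting $\alpha_{(i)}=1/\delta$ in~\eqref{eq:lambda} gives at most $\beta_k(\delta)-1$.
\end{proof}

Theorem~\ref{thm:main} is at least as strong as~\eqref{eq:old} for every polytope. The factor is always strictly smaller when $k=1$. When the relative perturbations are equal, it is strictly smaller for every $k<m$.

\begin{example}
The budgeted sets in~\cite{RW} allow each utility to fall by up to $5\%$, so $\delta=1/19$. For any family $\Omega$, the guaranteed target inflation is now $\lambda_1<1.30\%$, whereas $\lambda_\U$ tends to $5.26\%$ as $m$ grows. For the ball of radius $0.1$ around the all-ones vector~\cite[Example~2]{RW}, we have $\alpha_e=4.5$. The inflation is now $\lambda_1<5.28\%$ in every dimension, whereas $\lambda_\U$ tends to $22.2\%$.\hfill$\triangle$
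\end{example}

\section{Optimality of the Guarantee}\label{sec:opt}

The purpose of approximating~\eqref{eq:W} is to make the feasibility of a given plan easy to check. We therefore state the lower bounds for this task. They apply to all algorithms, whether or not they use a relaxation.

\begin{definition}[$\beta$-Test]
A \emph{$\beta$-test} is an algorithm that, given an instance, a plan $x$ and a target $r$, accepts if $W(x)\ge\beta r$ and rejects if $W(x)<r$. A randomized test must be correct with probability at least $2/3$ in both cases.
\end{definition}

Suppose that an approximation has a value between $z_\U(r)$ and $z_\U(\beta r)$ for every $\mathcal X$. Checking its feasibility for $\mathcal X=\{x\}$ is then a $\beta$-test. By Proposition~\ref{prop:form} and Theorem~\ref{thm:main}, polytopes with $k$ coupling constraints and $\bar u\le(1+\delta)\lu$ admit a $\beta_k(\delta)$-test that runs in polynomial time with a deterministic-problem oracle.

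\subsection{A Family of Hard Uncertainty Sets}

Fix $k\ge1$, $\delta>0$ and $1\le\beta<\beta_k(\delta)$. After decreasing $\delta$ slightly, we may assume that $\kappa:=1+\delta$ is the square of a rational number. Let $\ell:=\max\{k,2\}$ and $\beta_k:=\beta_k(\delta)$. For $k\ge2$, set $\theta_i:=1/k$ and $\omega_i:=1/\beta_k$ for $i\in[k]$. For $k=1$, set
\[
\theta_1:=\frac{\sqrt\kappa}{1+\sqrt\kappa},\qquad\theta_2:=1-\theta_1,\qquad\omega_1:=\frac1{\sqrt\kappa},\qquad\omega_2:=1.
\]
In both cases $\omega_i\le1$, and
\begin{equation}\label{eq:param}
\sum_{i\in[\ell]}\theta_i=1,\qquad\sum_{i\in[\ell]}\theta_i\omega_i=\frac1{\beta_k},\qquad\omega_i(\kappa-\delta\theta_i)=1\quad\text{for }i\in[k].
\end{equation}
Choose rational numbers $\eps\in(0,1)$ and $r$ with
\begin{equation}\label{eq:r}
1/\beta_k+(\ell+1)\eps<r,\qquad\beta r\le1-3\kappa\eps.
\end{equation}
Take disjoint blocks $E_1,\dots,E_\ell$ of components with positive masses $\nu_e$ satisfying $\nu(E_i)=1$. The uncertainty set consists of the vectors
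\begin{equation}\label{eq:hardU}
u_e=\omega_i\nu_e(\kappa-\delta\xi_e)\quad(e\in E_i),\qquad
0\le\xi\le1,\qquad
\sum_{e\in E_i}\nu_e\xi_e\le\theta_i+\eps\quad(i\in[k]).
\end{equation}
It has $k$ coupling constraints and satisfies $\bar u\le(1+\delta)\lu$. Call a set $T$ \emph{concentrated} if $\nu(T\cap E_i)\ge1-\eps$ for some $i\in[\ell]$. Call it \emph{spread} if $\nu(T\cap E_i)\le\theta_i+\eps$ for all $i\in[\ell]$.

\begin{lemma}\label{lem:blocks}
Let $T\subseteq E_1\cup\dots\cup E_\ell$. If $T$ is concentrated, then $u(T)\ge\beta r$ in every scenario. If $T$ is spread, then $u(T)\le1/\beta_k+\ell\eps$ in some scenario.
\end{lemma}

\begin{proof}
Suppose that $\nu(T\cap E_i)\ge1-\eps$. If $i\le k$, then~\eqref{eq:param} gives
\[
u(T)\ge\omega_i\big(\kappa(1-\eps)-\delta(\theta_i+\eps)\big)\ge1-2\kappa\eps.
\]
If $i>k$, then $\omega_i=1$ and $u(T)\ge1-\eps$. Both bounds are at least $\beta r$ by~\eqref{eq:r}. For a spread set, $\xi=y_T$ is feasible and gives $u(T)\le\sum_i\omega_i(\theta_i+\eps)\le1/\beta_k+\ell\eps$.
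\end{proof}

\subsection{General Structures}

In the next theorem the test knows $\U$ and has unlimited computing power. It learns about $\Omega$ through an oracle that, given $w\in\R^m$, returns a minimizer of $w(T)$ over $T\in\Omega$.

\begin{theorem}\label{thm:oracle}
Fix $k\ge1$, $\delta>0$ and $1\le\beta<\beta_k(\delta)$. For infinitely many $m$, every randomized $\beta$-test for polytopes with $k$ coupling constraints and $\bar u\le(1+\delta)\lu$ needs $e^{\Omega(m)}$ oracle calls in the worst case. For $k=1$, this holds even for a standard budgeted set with equal relative perturbations and an integer budget.
\end{theorem}

\begin{proof}
Let each block have $N$ components of mass $1/N$, where $\eps N$ is an integer, and take $x=0$. Let $\Omega_0$ be the family of concentrated sets. Draw a set $R$ by including each $e\in E_i$ independently with probability $\theta_i$, and let $\Omega_R$ consist of $\Omega_0$ and all supersets of $R$. By Lemma~\ref{lem:blocks} and~\eqref{eq:r}, the test must accept $\Omega_0$, and it must reject $\Omega_R$ whenever $R$ is nonempty and spread. By Hoeffding's inequality~\cite{Hoe}, $R$ has these two properties except with probability $e^{-\Omega(N)}$.

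Fix a query $w$. Both families are closed under taking supersets, so every minimizer contains all components of negative weight. Replacing negative weights by zero thus shifts both optimal values by the same amount, and we may assume that $w\ge0$. Let $M_i$ be the sum of the $(1-\eps)N$ smallest weights in $E_i$, and let $\tau_i$ be the largest of these weights. The optimal value over $\Omega_0$ is $\min_iM_i$.

The truncated weights $\min\{w_e,\tau_i\}$ on $E_i$ lie in $[0,\tau_i]$ and sum to $M_i+\eps N\tau_i$. Applying Hoeffding's inequality to them gives
\[
\Pr\big[w(R\cap E_i)<\theta_iM_i\big]\le e^{-2\theta_i^2\eps^2N},
\]
where the event is empty if $\tau_i=0$. Hence, except with probability $e^{-\Omega(N)}$,
\[
w(R)\ge\sum_i\theta_iM_i\ge\min_iM_i.
\]
In that case every optimal answer for $\Omega_0$ is also optimal for $\Omega_R$.

Fix an oracle for $\Omega_0$, and let the oracle for $\Omega_R$ return the same answer whenever that answer is optimal. Suppose that the test makes at most $Q$ calls. Its queries on $\Omega_0$ are independent of $R$. With the same random bits, its runs on $\Omega_0$ and $\Omega_R$ therefore coincide except with probability $Qe^{-\Omega(N)}$. Correctness forces $2/3-(Q+1)e^{-\Omega(N)}\le1/3$, so $Q=e^{\Omega(N)}=e^{\Omega(m)}$.

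For the last claim, let $k=1$. Give $E_2$ only $\eps N$ components of equal mass, with $\eps^2N$ and $\theta_1N$ integers, and replace the coupling constraint by $\sum_{e\in E}\xi_e\le(\theta_1+2\eps)N$. The indicator of every spread set is still feasible. The first bound in the proof of Lemma~\ref{lem:blocks} becomes $1-3\kappa\eps$, which is still at least $\beta r$. Both blocks have size $\Omega(N)$, so the argument above applies.
\end{proof}

\subsection{Maximum Flows}

Let $\Omega$ be the family of source--sink cuts of an undirected network, and interpret utilities as capacities. Then $W(x)$ is the worst-case maximum flow. We show that the same threshold appears for this explicit family.

For an edge-weighted graph $H$, let $\nu$ be the stationary distribution of its random walk. Let $\partial(S)$ be the probability that one stationary step starts in $S$ and ends outside $S$. Raghavendra, Steurer and Tulsiani~\cite[Theorem~3.5]{RST} prove the following under the Small-Set Expansion Hypothesis. For every positive integer $J$ and all $\zeta,\gamma>0$, it is NP-hard to distinguish two cases:
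\begin{itemize}
\item \emph{Yes:} the vertices split into $J$ parts $S_j$ with $\nu(S_j)=1/J$ and $\partial(S_j)\le(\zeta+o(\zeta))/J$.
\item \emph{No:} every $S$ with $0<\nu(S)\le1/2$ has $\partial(S)\ge\Pr[X\ge t>Y]-\gamma$. Here $X,Y$ are standard normal with correlation $1-\zeta/2$, and $t$ is defined by $\Pr[X\ge t]=\nu(S)$.
\end{itemize}

\begin{theorem}\label{thm:cut}
Assume the Small-Set Expansion Hypothesis, and fix $k\ge1$, $\delta>0$ and $1\le\beta<\beta_k(\delta)$. Unless $\mathrm P=\mathrm{NP}$, there is no deterministic polynomial-time $\beta$-test for source--sink cuts with $k$ linear coupling constraints and $\bar u\le(1+\delta)\lu$.
\end{theorem}

\begin{proof}
Choose $J$ so that every $J\theta_i$ is an integer. For $t$ in a bounded interval, $\Pr[X\ge t>Y]=\Omega(\sqrt\zeta)$ as $\zeta\to0$. Indeed, $X\in[t,t+\sqrt\zeta]$ has probability $\Omega(\sqrt\zeta)$, and conditionally on this event, $Y<t$ has probability bounded away from zero. Take $\gamma=\zeta$ sufficiently small. In the yes case, every union of parts has $\partial(S)\le2\zeta$. In the no case, $\partial(S)\ge2\ell\zeta/\eps$ whenever $\eps/2\le\nu(S)\le1-\eps/2$, since $\partial$ is invariant under complementation.

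We use a layered network, as in Ishikawa's encoding of ordered labels~\cite{Ish}. Take copies $V_0,\dots,V_\ell$ of $V(H)$, and contract $V_0$ to the source and $V_\ell$ to the sink. For each vertex $v$, block $E_i$ contains an edge of mass $\nu_v$ between the copies of $v$ in $V_{i-1}$ and $V_i$. These edges have the capacities~\eqref{eq:hardU}. In each inner layer, add a copy of $H$ with lower capacities scaled so that the boundary of $S$ has capacity $\eps\,\partial(S)/(2\ell\zeta)$. The upper capacities of these added edges are $\kappa$ times the lower ones, and they appear in no coupling constraint. A cut is specified by its source sides $S^0=V(H),S^1,\dots,S^\ell=\emptyset$ in the layers. Take $x=0$.

In the yes case, group the parts into sets $P_1,\dots,P_\ell$ with $\nu(P_i)=\theta_i$, and take $S^i=P_{i+1}\cup\dots\cup P_\ell$. The cut contains exactly the edges of $E_i$ that correspond to $P_i$, so its block edges form a spread set. At their lower capacities, the inner layers contribute at most $\eps$ in total. Hence $W(0)\le1/\beta_k+(\ell+1)\eps<r$.

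In the no case, consider any cut. If $\nu(S^i)\in[\eps/2,1-\eps/2]$ for some $i$, that layer alone contributes at least $1\ge\beta r$. Otherwise, $\nu(S^{i-1})>1-\eps/2$ and $\nu(S^i)<\eps/2$ for some $i$. The block edges of the cut then form a concentrated set. Thus $W(0)\ge\beta r$, and a $\beta$-test distinguishes the two cases.
\end{proof}

\section{Spanning Tree Enhancement}\label{sec:tree}

For spanning trees the worst case of Section~\ref{sec:opt} can be avoided. We use two classical facts~\cite[Chapters~40--41]{Sch}. Every edge of a matroid base polytope is parallel to a difference of two unit vectors. Also, by Edmonds' theorem, the intersection of two matroid independence polytopes is integral.

\begin{theorem}\label{thm:matroid}
Let $\Omega$ be the family of bases of a matroid, such as the spanning trees of a connected graph. Suppose that $\U$ has $k$ coupling constraints and that $\bar u\le(1+\delta)\lu$.
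\begin{enumerate}
\item[(i)] For every $x$, we have $W(x)\le L(x)+\frac k2\max_ed_e$. Hence $z_L(r)\le z_\U(r+\frac k2\max_ed_e)$.
\item[(ii)] For every positive integer $j$ not exceeding the rank, there is a robustly feasible approximation whose value lies between $z_\U(r)$ and $z_\U\big((1+\frac{k\delta}{2j})r\big)$. It consists of at most $m^j$ Lagrangian constraints, each over the bases of a minor.
\item[(iii)] Suppose that $\U=\{\bar u-d\cdot\xi\mid\xi\in P'\}$, where $P'$ is the independence polytope of a loopless matroid. Then $L(x)=W(x)$ for every $x$, and $z_L(r)=z_\U(r)$. This includes $P'=\{\xi\in[0,1]^m\mid\ip{1,\xi}\le\Gamma\}$ for every integer $\Gamma\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be the base polytope, and take $p,q,B,y$ from Lemma~\ref{lem:mix}.

(i) Let $y'$ be a vertex of $\{\xi\in P\mid B\xi\le By\}$ that minimizes $\ip{p+\hat u\cdot x,\xi}$. The minimum is at most $L(x)$, since $y$ is feasible. The point $y'$ lies on a face of $P$ of dimension at most $k$. The directions of this face are spanned by at most $k$ edge directions, so at most $2k$ coordinates vary on it. All other coordinates of $y'$ are binary. Since $u(y')\in\U$ and $y'$ is a convex combination of bases,
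\begin{equation}\label{eq:round}
W(x)\le\ip{u(y')+\hat u\cdot x,y'}\le L(x)+\sum_ey'_e(1-y'_e)d_e\le L(x)+\frac k2\max_{e:\,0<y'_e<1}d_e,
\end{equation}
where an empty maximum is zero.

(ii) Order the components by nonincreasing $d_e$. For a set $F$ of size $j$, let $\Omega_F$ consist of the bases whose first $j$ elements form $F$. The nonempty families $\Omega_F$ partition $\Omega$. Each is the vertex set of a face of $P$, obtained by fixing all coordinates up to the last element of $F$. Let $W_F$ and $L_F$ denote $W$ and $L$ for $\Omega_F$. The proof of~\eqref{eq:round} applies to this face. Every fractional coordinate $e$ comes after $F$, so~\eqref{eq:weak} gives
\[
d_e\le d(F)/j\le\delta\,\lu(F)/j\le\delta L_F(x)/j.
\]
Hence $L_F(x)\le W_F(x)\le(1+\frac{k\delta}{2j})L_F(x)$. Since $W=\min_FW_F$, requiring $L_F(x)\ge r$ for every nonempty $\Omega_F$ gives the claimed approximation.

(iii) Write $u(y)=\bar u-d\cdot\xi$ with $\xi\in P'$, and put $\zeta_e:=y_e(\bar u_e-p_e)/d_e$. Then $0\le\zeta\le y$. Also $\zeta\le\xi$, because $q\le\bar u$, and therefore $\zeta\in P'$. By Lemma~\ref{lem:mix}(i),
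\[
L(x)=\ip{\bar u+\hat u\cdot x,y}-\ip{d,\zeta}.
\]
Replace each element of the first matroid by two parallel copies. The vector $(\zeta,y-\zeta)$ lies in the base polytope of the resulting matroid. It also lies in $P'\times[0,1]^m$, which is an independence polytope. By Edmonds' theorem, it is a convex combination of indicator vectors of pairs $(S,T\setminus S)$ with $T\in\Omega$, $S\subseteq T$ and $y_S\in P'$. For each such pair, $\bar u-d\cdot y_S\in\U$, so $\ip{\bar u+\hat u\cdot x,y_T}-d(S)\ge W(x)$. Averaging gives $L(x)\ge W(x)$.
\end{proof}

In part (ii), taking $j=\lceil k\delta/(2\eps)\rceil$ gives the factor $1+\eps$. If the rank is smaller than this $j$, the bases can be enumerated and treated exactly.

\begin{example}
Every lower-bound instance in~\cite{RW} is a spanning tree instance with a budgeted set and an integer budget $\Gamma=0.2m$. By Theorem~\ref{thm:matroid}(iii), formulation~\eqref{eq:mip} is exact on all of them, and each separation step is one minimum spanning tree computation. In comparison, Table~1 of~\cite{RW} reports box solutions that cost up to $1.51$ times as much as those of the exact method, which solves a mixed-integer program at each separation step.\hfill$\triangle$
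\end{example}

Some dependence on $k$ is unavoidable, even for spanning trees. We use the following consequence of the PCP theorem and parallel repetition~\cite{Raz}. For every $\eta>0$ there is a finite alphabet $\Sigma$ with this property: given constraints on pairs of distinct $\Sigma$-valued variables, it is NP-hard to distinguish whether all of them, or at most an $\eta$ fraction, can be satisfied. We may assume that each constraint allows at least one pair of values.

\begin{proposition}\label{prop:np}
Fix a rational $\delta>0$ and $1\le\beta<1+\delta$. Unless $\mathrm P=\mathrm{NP}$, there is no deterministic polynomial-time $\beta$-test for spanning trees of multigraphs under explicitly given polytopes with $\bar u=(1+\delta)\lu$.
\end{proposition}

\begin{proof}
Choose a rational $\eps>0$ with $\beta(1+\eps)\le1+\delta-2\delta\eps$, and take an instance with $N$ constraints for $\eta=\eps^3$. Build a path of $N$ bundles of parallel edges. Each bundle represents a constraint and has one edge for each pair of values that the constraint allows. A spanning tree selects one edge from each bundle.

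Let $\U$ consist of the vectors with $u_e=1+\delta-\delta\xi_e$ and $\xi\in[0,1]^m$, subject to $\xi(Q)\le1$ for every set $Q$ of edges that assign pairwise distinct values to a common variable. Since $|Q|\le|\Sigma|$, there are polynomially many inequalities. The zero vector and all unit vectors $\xi$ are feasible, so $\lu=1$ and $\bar u=1+\delta$. Take $x=0$ and $r=(1+\eps)N$.

A satisfying assignment determines a tree $T$ for which $\xi=y_T$ is feasible. In this case $W(0)=N<r$.

Now suppose that at most $\eta N$ constraints can be satisfied. Take any tree $T$ and any feasible $\xi$, and let $T':=\{e\in T\mid\xi_e\ge\eps\}$. The edges of $T'$ assign at most $1/\eps$ distinct values to each variable. Choosing uniformly among these values, independently for each variable, satisfies at least $\eps^2|T'|$ constraints in expectation. Thus $|T'|\le\eps N$ and $\xi(T)\le2\eps N$. It follows that $W(0)\ge(1+\delta-2\delta\eps)N\ge\beta r$, so a $\beta$-test distinguishes the two cases.
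\end{proof}

\section{Conclusion}\label{sec:concl}

The conservatism needed to make robust lower-bound enhancement separable by the deterministic problem is governed by the number $k$ of coupling constraints. With relative perturbation $\delta$, the optimal target inflation is $(1+\sqrt{1+\delta})/2$ for $k=1$ and $1+\frac{k-1}{k}\delta$ for $k\ge2$. A single Lagrangian model attains both factors, and for spanning trees with an integer budget it is exact.

Our results concern approximation quality and the cost of separation. The master problem is still an integer program, and we have not measured its running time. A natural next step is a computational comparison with the box approximation. It would also be useful to know whether Theorem~\ref{thm:cut} holds assuming only $\mathrm P\ne\mathrm{NP}$.

\begin{thebibliography}{99}

\bibitem{BNO} D.~Bertsimas, E.~Nasrabadi, and J.~B. Orlin. On the power of randomization in network interdiction. \emph{Operations Research Letters}, 44:114--120, 2016.

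\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{Burch} C.~Burch, R.~Carr, S.~Krumke, M.~Marathe, C.~Phillips, and E.~Sundberg. A decomposition-based pseudoapproximation algorithm for network flow inhibition. In \emph{Network Interdiction and Stochastic Integer Programming}, pages 51--68. Kluwer, 2003.

\bibitem{CUBP} D.~Chauhan, A.~Unnikrishnan, S.~D. Boyles, and P.~N. Patil. Robust maximum flow network interdiction considering uncertainties in arc capacity and resource consumption. \emph{Annals of Operations Research}, 2024.

\bibitem{CZ} S.~R. Chestnut and R.~Zenklusen. Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. \emph{Mathematics of Operations Research}, 42:144--166, 2017.

\bibitem{CT} Y.~Cong and K.~Tian. A Lagrangian approach to interdiction of linear minimization problems. arXiv:2604.23334, 2026.

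\bibitem{GRSZ} F.~Grandoni, R.~Ravi, M.~Singh, and R.~Zenklusen. New approaches to multi-objective optimization. \emph{Mathematical Programming}, 146:525--554, 2014.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Ish} H.~Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25:1333--1336, 2003.

\bibitem{NTM} M.~Norton, A.~Takeda, and A.~Mafusalov. Optimistic robust optimization with applications to machine learning. arXiv:1711.07511, 2017.

\bibitem{RST} P.~Raghavendra, D.~Steurer, and M.~Tulsiani. Reductions between expansion problems. In \emph{IEEE Conference on Computational Complexity}, 2012. Theorem numbers refer to arXiv:1011.2586.

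\bibitem{RG} R.~Ravi and M.~X. Goemans. The constrained minimum spanning tree problem. In \emph{Scandinavian Workshop on Algorithm Theory}, pages 66--75, 1996.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27:763--803, 1998.

\bibitem{RW} Z.~Rezaei and N.~Wei. Robust network enhancement: Formulations and approximations. arXiv:2610.34811, 2026.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Von} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42:265--304, 2013.

\end{thebibliography}

\end{document}
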